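# A sharp guarantee and universal dynamics for Exploitation-Exploration in Alpha-Divergence Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Power Descent optimises the weights of a mixture by $\alpha$-divergence minimisation. In practice it is alternated with an Exploration step that resamples and perturbs the components, and its convergence theory does not cover this complete algorithm. We analyse the complete algorithm for Gaussian kernels. First, for $\alpha\in[0,1)$, we bound its long-run average optimality gap by an explicit constant that depends neither on the target nor on the initialisation. The constant is the exact worst case at learning rate $1-\alpha$. For compactly supported targets the bound holds with $J$ particles, uniformly in time, up to $O(J^{-1/2})$. Second, we prove that in high dimension the iterates are dynamically universal. For every $\alpha<1$, all bandwidths and all learning rates but one, the choice of the target alone makes them reproduce any prescribed continuous map of a cube to any accuracy. In particular they can be chaotic.

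## 1 Introduction

Variational Inference replaces an intractable target density by a close member of a tractable family. Measuring closeness by an $\alpha$-divergence with $\alpha<1$ favours approximations that cover all the modes of the target, and mixtures are then a natural family.

Daudel, Douc and Portier [2] introduced the Power Descent to optimise the weights of a mixture. Daudel and Douc [1] proved that it converges for $\alpha<1$ on a finite, linearly independent set of components. Convergence rates for multiplicative updates of this kind are now known in considerable generality [4, 5, 6].

All these results keep the components fixed. The algorithm run in [1, 2] does not: it alternates the Power Descent with an Exploration step, in which the components are resampled and moved by Gaussian noise. This step can increase the divergence, so the arguments above no longer apply. Monotonicity is recovered in [3] by moving the components in a different way, without a guarantee of global optimality. A related scheme with vanishing bandwidths is analysed in [7].

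One special case has a longer history. With $\alpha=0$, one weight update of learning rate one per round and infinitely many particles, the algorithm is the smoothed EM (EMS) recursion of Silverman, Jones, Wilson and Nychka [8]. Published results on EMS include the existence of fixed points [9, 10], convergence on bounded domains for large bandwidths [11], and convergence of a variant with nonlinear smoothing [12].

We ask how well the complete algorithm approximates the target, and how its iterates behave. After describing it in Section 2, we make the following contributions.

- In Section 3, we bound its average optimality gap for every target with a second moment and every initialisation, and show that the bound is sharp (Theorem 1). We extend the bound to finitely many particles, uniformly in time (Theorem 2).
- In Section 4, we show that it can simulate an arbitrary continuous dynamical system, with the kernels and the tuning parameters fixed in advance (Theorem 3). Consequently it can have positive topological entropy (Corollary 4).

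## 2 Background

The mixture components are Gaussian with covariance $h^2I_d$, and the exploration noise is Gaussian with covariance $s^2I_d$. Rescaling space, we take $h=1$, so that $s>0$ is the ratio of the two bandwidths. The choice made in [1] is $s=1$. We write
$$k(\theta,y)=(2\pi)^{-d/2}e^{-|y-\theta|^2/2},\qquad \mu k(y)=\int\mu(d\theta)k(\theta,y),\qquad \mu S=\mu*\mathcal N(0,s^2I_d).$$
The closed centred ball of radius $R$ is $\mathcal B(R)$. The target $p$ is a probability density on $\mathbb R^d$. Since $\alpha<1$ throughout, $p$ may vanish.

**Problem statement.** For $\alpha\in[0,1)$, we measure the quality of a probability measure $\mu$ by
$$\Psi(\mu)=\frac{1}{\alpha(\alpha-1)}\log\int(\mu k)^\alpha p^{1-\alpha}\quad(\alpha>0),\qquad \Psi(\mu)=-\int p\log\mu k\quad(\alpha=0).$$
For $\alpha>0$ this is the objective $\Psi^{AR}_\alpha$ of [1], an increasing function of the $\alpha$-divergence. For $\alpha=0$ it is the cross-entropy. We set $\Psi^\star=\inf_\mu\Psi(\mu)$, the infimum being over all probability measures.

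**The complete algorithm.** Let $\eta>0$ and $\gamma=\eta/(1-\alpha)$. With its shift parameter set to zero, as in the experiments of [1], the Power Descent transition is
$$\mathcal I(\mu)(d\theta)=\frac{G_\mu(\theta)^\gamma\,\mu(d\theta)}{\mu(G_\mu^\gamma)},\qquad G_\mu(\theta)=\int k(\theta,y)\Big(\frac{p(y)}{\mu k(y)}\Big)^{1-\alpha}dy.$$
It does not depend on the normalisation of $p$. As in the theoretical part of [1], these integrals are computed exactly.

> **Algorithm 1** (Exploitation-Exploration, after [1, Algorithm 2]).
> Fix $N\ge1$, $J\in\{1,2,\dots,\infty\}$ and a probability measure $\nu_0$. For $t=1,2,\dots$:
>
> 1. *Exploration step.* Let $\mu_t$ be the empirical measure of $J$ independent draws from $\nu_{t-1}S$. If $J=\infty$, let $\mu_t=\nu_{t-1}S$.
> 2. *Exploitation step.* Set $\mu_{t,1}=\mu_t$, then $\mu_{t,n+1}=\mathcal I(\mu_{t,n})$ for $n\le N$, and $\nu_t=\mu_{t,N+1}$.

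When $J=\infty$ we have $\mu_{t+1}=\mathcal E(\mu_t)$, where $\mathcal E(\mu)=\mathcal I^N(\mu)S$.

We need a few constants. Let $\beta=N\gamma$, and let $v,w>0$ be the unique solution of
$$v=w+s^2,\qquad 1/w=1/v+\beta.$$
Put
$$r=w/v\in(0,1),\qquad v_n=\big(1/v+(n-1)\gamma\big)^{-1},\qquad \mu_\circ=\mathcal N(0,vI_d).$$
Then $v_{N+1}=w$ and $\beta s^2=(r^{-1/2}-r^{1/2})^2$.

## 3 Performance of the complete algorithm

In this section we work under the following assumption.

**(A1)** $\alpha\in[0,1)$, $0<\eta\le1-\alpha$ and $\int|y|^2p(y)\,dy<\infty$.

The iterates are then well defined, since $0<\mu(G_\mu^\gamma)\le\mu(G_\mu)^\gamma\le1$. Define
$$\overline\Psi_T=\frac1{NT}\sum_{t=1}^T\sum_{n=1}^N\Psi(\mu_{t,n}),\qquad \mathsf B=\frac{d}{2N\eta}\log\frac1r=\frac d{N\eta}\operatorname{arsinh}\Big(\frac s2\sqrt{\frac{N\eta}{1-\alpha}}\Big).$$
Because $\Psi$ is convex, any upper bound on $\overline\Psi_T$ also holds for the single mixture obtained by averaging the $\mu_{t,n}$.

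**Theorem 1.** *Assume (A1) and let $J=\infty$.*

*(i) For every $\nu_0$, every compactly supported probability measure $\pi$ and every $T\ge1$,*
$$\overline\Psi_T\le\Psi(\pi)+\mathsf B+\frac1{N\eta T}\max_{a\in\operatorname{supp}\pi}\Big(-\log\int e^{-|\theta-a|^2/(2s^2)}\nu_0(d\theta)\Big).$$
*Moreover, $\limsup_T\overline\Psi_T-\Psi^\star\le\mathsf B$.*

*(ii) The supremum of $\limsup_T\overline\Psi_T-\Psi^\star$ over $p$ and $\nu_0$ equals $\mathsf B$ if $\eta=1-\alpha$. For every $\eta\le1-\alpha$, it is at least $\mathsf B\log(1+v)/v$.*

The proof is in Appendix B.2. The comparison is with the best of all mixtures, and no domination by the initial measure is required: $\nu_0$ may be a point mass. Note that
$$\mathsf B\le \frac{d\,s}{2\sqrt{N\eta(1-\alpha)}},$$
and that the factor $\log(1+v)/v$ tends to one as $s\to0$.

**Example 1.** The experiments of [1] use $\alpha=1/2$, $N=20$, $\eta=0.3/\sqrt{20}$ and $s=1$. For these values the worst-case long-run gap lies between $0.35\,d$ and $0.56\,d$.

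With finitely many particles, we must also prevent the cloud from drifting away. We assume the following.

**(A2)** $p$ vanishes outside $\mathcal B(R)$, and $V_0:=\int e^{|\theta|}\nu_0(d\theta)<\infty$.

**Theorem 2.** *Assume (A1) and (A2). There are constants $C$ and $J_0$, depending only on $(d,R,V_0,\alpha,\eta,N,s)$, such that for all $J\ge J_0$ and all $T\ge1$,*
$$\mathbb E\big[\overline\Psi_T\big]-\Psi^\star\le\mathsf B+C\Big(\frac1T+\frac1{\sqrt J}\Big).$$

The proof is in Appendix B.3. Time-uniform estimates for particle systems are usually derived from the stability of the limiting recursion [13]. Our proof uses no such property, and the next section shows that it can fail.

## 4 Dynamics of the complete algorithm

For a compactly supported target, let $\mathsf C_p$ be the convex hull of $\{0\}\cup\operatorname{supp}p$. Let $\mathsf M_p$ be the set of probability measures proportional to $e^g\mu_\circ$, where $g$ is Lipschitz and $v\nabla g\in\mathsf C_p$ almost everywhere. This set is compact in total variation, and $\mathcal E$ maps it continuously into itself (Lemma 5).

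Our only assumption excludes one value of the learning rate.

**(A3)** $\alpha<1$, $\eta>0$ and $N\eta/(1-\alpha)\ne s^2/(1+s^2)$.

It holds in Example 1, and for EMS at every bandwidth.

**Theorem 3.** *Assume (A3). Let $F:\mathbb R^m\to[0,1]^m$ be continuous and let $\varepsilon>0$. There are integers $\Delta,t_\star\ge1$ with the following property. For every large enough $\lambda$, and then every large enough $d$, there exist a smooth compactly supported density $p$ on $\mathbb R^d$ and points $y_1,\dots,y_m$ such that the statistics*
$$X_l(\mu)=\frac1{\lambda^2}\log\frac{\mu k(y_l)\,\mu_\circ k(0)}{\mu k(0)\,\mu_\circ k(y_l)},\qquad 1\le l\le m,$$
*satisfy, along the sequence $\mu_{t+1}=\mathcal E(\mu_t)$,*
$$\big\|X(\mu_{t+\Delta})-F(X(\mu_t))\big\|_\infty\le\varepsilon\tag{1}$$
*in each of the following cases:*

*(i) $\mu_1\in\mathsf M_p$ is arbitrary and $t>t_\star$;*

*(ii) $\mu_1=\mu_\circ$ and $t\ge1$;*

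*(iii) $\mu_1=\mu^x$ and $t\ge1$, where $x\mapsto\mu^x$ is some continuous map from $[0,1]^m$ to $\mathsf M_p$ with $\|X(\mu^x)-x\|_\infty\le\varepsilon$.*

The proof is in Appendix C, and its mechanism is as follows. The value $\mu_tk(y)$ is an integral over the ancestral lines of the particles near $y$. In high dimension the norm of an ancestor reveals its age. We can therefore arrange that each group of modes of the target acts on ancestors of one prescribed age. The Power Descent lowers the attraction of a mode that is already well covered, so each mode becomes a negative feedback with a programmable delay. We assemble these feedbacks into a circuit that computes $F$.

**Corollary 4.** *Assume (A3). In every large enough dimension there is a smooth compactly supported target for which the following hold.*

*(i) The map $\mathcal E:\mathsf M_p\to\mathsf M_p$ has positive topological entropy.*

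*(ii) For all $\mu_1$ in a neighbourhood of the Gaussian $\mu_\circ$ in $\mathsf M_p$, the mixture densities $\mu_tk$ do not converge pointwise.*

The proof is in Appendix C.5. These behaviours also appear with finitely many particles, over any fixed horizon. Indeed, $\mathcal I$ and $X$ are weakly continuous for such targets, so by induction and the law of large numbers each $X(\mu_t)$ converges in probability to its $J=\infty$ value. Table 1 summarises our results.

**Table 1.** Comparison with [1].

| | Optimality | Behaviour of the iterates |
|---|---|---|
| [1], fixed components | best weights for these components | convergent |
| Here, with Exploration | within $\mathsf B$ of the best mixture on average, plus $O(J^{-1/2})$ | universal for $J=\infty$ |

**Discussion.** Algorithm 1 is a selection-mutation dynamics. Hofbauer [14] showed that suitable mutation rates can create cycles in such dynamics, and Smale [15] showed that general competitive systems can contain arbitrary dynamics. Theorem 3 is in the spirit of these results, but it has much less freedom. The mutation is a prescribed Gaussian, and the selection is a descent method for a convex problem with a prescribed Gaussian kernel.

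The construction has limits. Its dimension is very large, and its targets consist of many bumps that are much narrower than the kernel. It rules out a general convergence theorem, but says nothing about well-specified targets. We have also not tried to control how the constants of Theorem 2 depend on $d$.

## 5 Conclusion

The Exploration step has an explicit worst-case cost in the objective, and up to this cost the complete algorithm is globally optimal on average. Its iterates, on the other hand, can follow arbitrary dynamics. This supports averaging the mixtures across rounds rather than waiting for them to stabilise. We leave open the Renyi Descent of [1], the effect of estimating $G_\mu$ by Monte Carlo, and the smallest dimension in which universality occurs.

## Appendix A

Below, $Z$ is a standard Gaussian vector. Notation introduced in Appendix B or C is local to that appendix. We use two standard facts.

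- **Concentration** [16, Theorem 5.5]. If $\Phi$ is $M$-Lipschitz, then $\mathbb Ee^{u(\Phi(Z)-\mathbb E\Phi(Z))}\le e^{u^2M^2/2}$ for all real $u$. In particular $\|e^{\Phi(Z)}\|_2\le e^{M^2}\mathbb Ee^{\Phi(Z)}$.
- **Shift formula.** For $f\ge0$, $\mathbb E[f(Z)e^{\langle b,Z\rangle}]=e^{|b|^2/2}\mathbb Ef(Z+b)$.

Set $u_n=v_n/(1+v_n)$ and $\kappa_n=\alpha+(1-\alpha)u_n$. The numbers $\kappa_1,\dots,\kappa_N$ are distinct.

**Lemma 5.** *Let $p$ be compactly supported with $p^{1-\alpha}$ integrable. Then $\mathsf M_p$ is compact in total variation, and $\mathcal E$ maps it continuously into itself. If $J=\infty$ and $\mu_1\in\mathsf M_p$, then $\mu_{t,n}\propto e^{g_{t,n}}\mathcal N(0,v_nI_d)$, where*
$$
\begin{aligned}
Q_{t,n}(y)&=\log\mathbb Ee^{g_{t,n}(u_ny+\sqrt{u_n}Z)}-\log\mathbb Ee^{g_{t,n}(\sqrt{u_n}Z)},\\
\ell_{t,n}(\theta)&=\log\int e^{\langle\theta,y\rangle-\kappa_n|y|^2/2-(1-\alpha)Q_{t,n}(y)}\,p(y)^{1-\alpha}dy,\\
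g_{t,n+1}&=g_{t,n}+\gamma\ell_{t,n},\qquad g_{t+1,1}(\theta)=\log\mathbb Ee^{g_{t,N+1}(r\theta+s\sqrt rZ)}.
\end{aligned}
$$
*The gradients $v_n\nabla g_{t,n}$, $\nabla\ell_{t,n}$ and $\nabla Q_{t,n}$ lie in $\mathsf C_p$, and*
$$\mu_{t,n}k(y)/\mu_{t,n}k(0)=e^{-(1-u_n)|y|^2/2+Q_{t,n}(y)}.\tag{2}$$

*Proof.* If $\theta\sim\mathcal N(0,v_nI_d)$, its law given $\theta+Z=y$ is $\mathcal N(u_ny,u_nI_d)$. This gives (2), and hence $G_{\mu_{t,n}}\propto e^{-|\theta|^2/2+\ell_{t,n}}$. If $\theta\sim\mathcal N(0,wI_d)$, its law given $\theta+sZ=\theta'$ is $\mathcal N(r\theta',rs^2I_d)$. The recursions follow.

The gradient of $\ell_{t,n}$ is an average of points of $\operatorname{supp}p$. The gradient of $\theta\mapsto\log\mathbb Ee^{g(a\theta+bZ)}$ is $a$ times an average of $\nabla g$. The gradient bounds and the invariance of $\mathsf M_p$ follow by induction, using $r/w=1/v$ and $u_n\le v_n$.

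Compactness follows from the Arzelà-Ascoli theorem and dominated convergence. Finally, along a weakly convergent sequence of measures, $\mu k$ converges uniformly on $\operatorname{supp}p$ to a positive function. So the bounded continuous functions $G_\mu$ converge uniformly. Thus $\mathcal I$ is continuous, both weakly and in total variation. ∎

## Appendix B

### B.1 One Power Descent transition

The following Jensen argument is classical for multiplicative updates [4, 5].

**Lemma 6.** *Assume (A1). For every compactly supported $\pi$, there is a probability measure $\hat\pi$ with the same support such that, for every $\mu$,*
$$\eta\big(\Psi(\mu)-\Psi(\pi)\big)\le\hat\pi\Big(\log\frac{G_\mu^\gamma}{\mu(G_\mu^\gamma)}\Big).$$

*Proof.* Let $A(\mu)=\mu(G_\mu)=\int(\mu k)^\alpha p^{1-\alpha}$ and $\delta=\Psi(\mu)-\Psi(\pi)$. Then $\log(A(\pi)/A(\mu))=\alpha(1-\alpha)\delta$. Let $(\theta,Y)$ have the law
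$$A(\pi)^{-1}\pi(d\theta)\,k(\theta,y)\,(p/\pi k)^{1-\alpha}(y)\,dy,$$
and let $\hat\pi=G_\pi\pi/A(\pi)$ be the law of $\theta$.

The variable $W=\log(\pi k/\mu k)(Y)$ is integrable, since it is $O(1+|Y|^2)$. We have $\mathbb EW\ge(1-\alpha)\delta$. This is an equality if $\alpha=0$, and otherwise follows from $\mathbb Ee^{-\alpha W}=A(\mu)/A(\pi)$ and Jensen's inequality.

Next, $G_\mu(\theta)=G_\pi(\theta)\,\mathbb E[e^{(1-\alpha)W}\mid\theta]$, and $\hat\pi(\log G_\pi)=\log A(\pi)+\mathrm{KL}(\hat\pi\|\pi)\ge\log A(\pi)$. Therefore
$$\hat\pi(\log G_\mu)-\log A(\mu)\ge\alpha(1-\alpha)\delta+(1-\alpha)^2\delta=(1-\alpha)\delta.$$
Multiply by $\gamma$ and use $\mu(G_\mu^\gamma)\le A(\mu)^\gamma$. ∎

### B.2 Proof of Theorem 1

Let $\Phi_t=\sum_{n\le N}\log\big(G_{\mu_{t,n}}^\gamma/\mu_{t,n}(G^\gamma_{\mu_{t,n}})\big)$, so that $\nu_t=e^{\Phi_t}\mu_t$. By Lemma 6,
$$N\eta T\big(\overline\Psi_T-\Psi(\pi)\big)\le\max_{a\in\operatorname{supp}\pi}\sum_{t\le T}\Phi_t(a).\tag{3}$$
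We bound the right-hand side by a potential argument, in the manner of tracking bounds in online learning [17].

(i) Put $\psi^\sigma_{a,b}(\theta)=\exp\big(\langle b,\theta-a\rangle-|\theta-a|^2/(2\sigma)\big)$. The function $\Phi_t+\beta|\cdot|^2/2$ is convex, being a positive combination of log-Laplace transforms plus a constant. It is finite almost everywhere, hence everywhere. Since $1/w=1/v+\beta$, its tangent at $a$ gives
$$\nu_t(\psi^v_{a,b})\ge e^{\Phi_t(a)}\,\mu_t\big(\psi^w_{a,\,b+\nabla\Phi_t(a)}\big).\tag{4}$$
A Gaussian integration gives
$$\mathbb E\,\psi^w_{a,b}(\theta+sZ)=r^{d/2}e^{w(1-r)|b|^2/2}\,\psi^v_{a,rb}(\theta).\tag{5}$$

Let $U_t=\inf_{b\in\mathbb R^d}\log\nu_t(\psi^v_{a,b})$. Taking $b=0$ shows $U_t\le0$. By (4) and (5),
$$U_t\ge\Phi_t(a)+\tfrac d2\log r+U_{t-1}.$$
The minimum over $b$ of the right-hand side of (5) is $r^{d/2}e^{-|\theta-a|^2/(2s^2)}$. So for $t=1$ we may replace $U_0$ by $\log\int e^{-|\theta-a|^2/(2s^2)}\nu_0(d\theta)$. Summing over $t$ and using (3) proves the first claim.

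For arbitrary $\pi$, the conditioned measure $\pi_R=\pi(\cdot\mid\mathcal B(R))$ satisfies $\pi_Rk\ge(\mathbf 1_{\mathcal B(R)}\pi)k\uparrow\pi k$. By monotone convergence, $\limsup_R\Psi(\pi_R)\le\Psi(\pi)$. This proves the second claim.

(ii) Let $p$ be supported in $\mathcal B(\epsilon)$ and take $\nu_0=\mathcal N(0,wI_d)$, so that $\mu_1=\mu_\circ$. By Lemma 5, every $g_{t,n}$ is $(\epsilon/w)$-Lipschitz. Hence, as $\epsilon\to0$, the ratio $\mu_{t,n}k(y)/k(0,y)$ tends to $(1+v_n)^{-d/2}$, uniformly in $t$ and $|y|\le\epsilon$. Since $\Psi^\star\le\Psi(\delta_0)$, the supremum is at least
$$\frac d{2N(1-\alpha)}\sum_{n=1}^N\log(1+v_n).$$
On the other hand, $v_n/v_{n+1}=1+\gamma v_n$ gives $\mathsf B=\frac d{2N\eta}\sum_n\log(1+\gamma v_n)$. The two expressions agree when $\gamma=1$. In general, use
$$\log(1+v_n)\ge\frac{\log(1+v)}v\,v_n\ge\frac{\log(1+v)}{v}\cdot\frac{\log(1+\gamma v_n)}\gamma.\qquad∎$$

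### B.3 Proof of Theorem 2

The letter $C$ denotes constants depending only on $(d,R,V_0,\alpha,\eta,N,s)$.

**Step 1: the resampling error.** Projecting $\theta$ onto $\mathcal B(R)$ does not decrease $k(\theta,y)$ for $y\in\mathcal B(R)$. So it suffices to use (3) with $\pi$ supported in $\mathcal B(R)$. For $|a|\le R$ we have $|\nabla\Phi_t(a)|\le2\beta R$.

Set $b_\star=2\beta R/(1-r)$, and restrict the infimum defining $U_t$ to $|b|\le rb_\star$. Then $U_0\ge-C$, and the tilts on the right of (4) have norm at most $b_\star$. The function $\psi^w_{a,b}$ is proportional to $\psi_{a+wb}$, where $\psi_z(\theta)=e^{-|\theta-z|^2/(2w)}$. Therefore
$$U_t\ge\Phi_t(a)+\tfrac d2\log r+U_{t-1}-\delta_t,\qquad \delta_t=\sup_{|z|\le R+wb_\star}\log^+\frac{\nu_{t-1}S(\psi_z)}{\mu_t(\psi_z)}.$$
In view of (3), it remains to prove that $\sup_t\mathbb E\delta_t\le C/\sqrt J$.

**Step 2: Exploitation confines the cloud.** Write $V(\mu)=\int e^{|\theta|}\mu(d\theta)$ and $V_t=V(\nu_t)$. For $c\in(0,1)$, let $x_c=(1+\log(1/c))/\beta$. We claim that
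$$\mu_t(\mathcal B(x))\ge c\quad\Longrightarrow\quad V_t\le4e^{2R+\max(x,x_c)}.\tag{6}$$
We may assume $x\ge x_c$. Up to a common factor, $e^{\Phi_t(\theta)}$ lies between $e^{-\beta(|\theta|+R)^2/2}$ and $e^{-\beta(|\theta|-R)_+^2/2}$. Also $\mu_t(e^{\Phi_t})=1$. At a point with $|\theta|=x+2R+u$ and $u\ge1$, we thus have
$$e^{\Phi_t(\theta)}\le c^{-1}e^{-\beta xu}\le e^{-u}.$$
Hence $V_t\le e^{x+2R+1}+e^{x+2R}$, which proves (6). Taking $c=1/2$ and using Markov's inequality also gives $V_t\le CV(\mu_t)$.

**Step 3: a drift inequality.** Condition on the first $t-1$ rounds. Put $\sigma=2R+\log32$ and $x=\max(\log(2V_{t-1})-\sigma,1)$. The ball $\mathcal B(\log(2V_{t-1}))$ has $\nu_{t-1}$-mass at least $1/2$. Each of its points is within $\sigma+1$ of the centre of a unit ball contained in $\mathcal B(x)$. So $\nu_{t-1}S(\mathcal B(x))\ge2c$, for some $c>0$ depending only on $(d,s,R)$.

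Let $\Omega_t=\{\mu_t(\mathcal B(x))<c\}$. On this event, fewer than $cJ$ of the last $J-1$ particles lie in $\mathcal B(x)$. The latter event is independent of the first particle, and has probability at most $C/J$ by Chebyshev's inequality. By exchangeability,
$$\mathbb E\big[V(\mu_t)\mathbf 1_{\Omega_t}\big]\le C\,\mathbb E[V_{t-1}]/J.\tag{7}$$
Outside $\Omega_t$, (6) gives $V_t\le\max(V_{t-1}/4,V_\star)$ for a constant $V_\star\ge V_0$. Thus $m_t=\mathbb E[V_t\mathbf 1_{V_t>V_\star}]$ satisfies $m_0=0$ and
$$m_t\le m_{t-1}/4+C(V_\star+m_{t-1})/J.$$
For $J\ge J_0$, it follows that $\sup_tm_t\le C/J$.

**Step 4: conclusion.** Jensen's inequality gives $\delta_t\le CV(\mu_t)$. By (7) and the bound on $m_{t-1}$, the event $\Omega_t\cup\{V_{t-1}>V_\star\}$ contributes at most $C/J$ to $\mathbb E\delta_t$.

On its complement, $\mu_t(\psi_z)\ge1/C$ for all $|z|\le R+wb_\star$, so
$$\delta_t\le C\sup_z|(\mu_t-\nu_{t-1}S)(\psi_z)|.$$
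The Gaussian kernel is positive definite, so $\psi_z(\theta)=\langle\phi_z,\phi_\theta\rangle$ for unit vectors $\phi_\theta$ of a Hilbert space. The supremum is therefore at most the norm of a centred average of $J$ conditionally independent unit vectors. Its expectation is at most $J^{-1/2}$. ∎

## Appendix C

### C.1 A family of targets

Let $\mathsf A$ be a finite set of *labels*. Each label $a$ has a position $c_a\in\mathbb R^{d_0}$, a radius $\rho_a>0$ and a log-weight $\omega_a$, and the pairs $(c_a,\rho_a)$ are distinct. Let $\lambda\ge1$ and $d=d_0+D$, and let $\mathbf e_1,\dots,\mathbf e_D$ be the canonical basis of $\mathbb R^D$. Define
$$p(y)^{1-\alpha}=\sum_{a\in\mathsf A}e^{\lambda^2\omega_a}\,\frac1D\sum_{q=1}^D\varphi\big(y-\lambda(c_a,\rho_a\mathbf e_q)\big),\tag{8}$$
where $\varphi$ is the probability density on $\mathcal B(1/D)$ proportional to $\exp(-1/(1-D^2|y|^2))$. For large $D$ the bumps are disjoint, so $p$ is smooth. We omit its normalising constant, which does not affect the algorithm.

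We allow the log-weights $\omega_a(t)$ to depend on the round $t$. This changes neither $\mathsf M_p$ nor the recursions of Lemma 5. For $\mu_1\in\mathsf M_p$, define the *readings*
$$\mathsf R_a(t,n)=\lambda^{-2}Q_{t,n}(\lambda c_a,0),\qquad \mathsf R_a(t)=\mathsf R_a(t,1).$$
With $\bar c=1+\max_a|c_a|$, Lemma 5 gives $|\mathsf R_a(t,n)|\le\bar c^2$. This bound involves neither the radii nor the weights.

Consider the Gaussian chain $\xi_0=\sqrt{u_1}Z_0$, $\xi_i=r\xi_{i-1}+s\sqrt rZ_i$, with independent standard $Z_i$. Its covariances are $C_{ii'}I_d$, where for $i\le i'$,
$$C_{ii'}=r^{i'-i}C_{ii},\qquad C_{ii}=u_\infty+r^{2i}(u_1-u_\infty),\qquad u_\infty=(1/v+1/w)^{-1}.$$
We have $u_1=u_\infty$ exactly when $w=1$, that is, when $\beta=s^2/(1+s^2)$. So under (A3), $i\mapsto C_{ii}$ is strictly monotone.

Fix $L\ge1$. A *slot* is a pair $(i,n)$ with $1\le i\le L$ and $1\le n\le N$. Its *level* is $U_{i,n}=C_{ii}-\kappa_n$. A *configuration* $\mathbf a$ assigns a label $a_{i,n}$ to each slot. For a given time $t$, put $\mathbf h_i=\gamma\sum_nc_{a_{i,n}}$ and
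$$H_a(i,n)=\omega_a(t-i)+\tfrac12\rho_a^2U_{i,n}-\tfrac12\kappa_n|c_a|^2-(1-\alpha)\mathsf R_a(t-i,n).$$

**Lemma 7.** *For $t>L$, there is a $(\bar c/v)$-Lipschitz function $\phi_t$ on $\mathbb R^{d_0}$ such that the score*
$$\mathcal V_t(\mathbf a,c)=\gamma\sum_{i,n}H_{a_{i,n}}(i,n)+\frac12\sum_{i,i'}C_{ii'}\langle\mathbf h_i,\mathbf h_{i'}\rangle+\sum_iC_{0i}\langle c,\mathbf h_i\rangle+\phi_t\Big(C_{0L}c+\sum_iC_{iL}\mathbf h_i\Big)$$
*satisfies, for every label $a$,*
$$\Big|\mathsf R_a(t)-\max_{\mathbf a}\mathcal V_t(\mathbf a,c_a)+\max_{\mathbf a}\mathcal V_t(\mathbf a,0)\Big|\le\frac{(1+\gamma)NL\log|\mathsf A|}{\lambda^2}+\epsilon_D.\tag{9}$$
*Here $\epsilon_D\to0$ as $D\to\infty$ with $\lambda$ fixed, uniformly in $t$, in $\mu_1\in\mathsf M_p$ and in the weights. If $\mu_1=\mu_\circ$, the same holds for $t\le L$, with the slots restricted to $i\le t-1$ and with $\phi_t=0$.*

*Proof.* In this proof, $O(1)$ denotes a bound independent of $D$, $t$, $\mu_1$ and the weights. Let $c$ be $0$ or one of the $c_a$, and write $\theta_i=(x_i,z_i)=(\lambda C_{0i}c,0)+\xi_i$. Iterating Lemma 5 gives $\lambda^2\mathsf R_a(t)=\mathcal Z(c_a)-\mathcal Z(0)$, where
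$$\mathcal Z(c)=\log\mathbb Ee^\Phi,\qquad \Phi=\gamma\sum_{i,n}\ell_{t-i,n}(\theta_i)+g_{t-L,1}(\theta_L).$$

*Step 1: the bumps of one label are almost equally covered.* Consider any of the functions $Q_{t',n}$, and drop the indices from $Q_{t',n}$, $g_{t',n}$ and $u_n$. Let $f$ be the variable $e^{g(u(\lambda c_a,0)+\sqrt uZ)}$ divided by its mean. By concentration, $\|f\|_2=O(1)$. The shift formula gives
$$e^{Q(\lambda c_a,\lambda\rho_a\mathbf e_q)-Q(\lambda c_a,0)}-1=\mathbb E[f\,(E_q-1)],\qquad E_q=e^{\sqrt u\lambda\rho_a\langle Z,(0,\mathbf e_q)\rangle-u\lambda^2\rho_a^2/2}.$$
The variables $E_q-1$ are orthogonal, with variance $O(1)$. By Bessel's inequality, the squares of the left-hand sides sum to $O(1)$. The exponents on the left are $O(1)$ by Lemma 5. Therefore
$$e^{-(1-\alpha)Q(\lambda c_a,\lambda\rho_a\mathbf e_q)}=e^{-(1-\alpha)Q(\lambda c_a,0)}(1+\delta_q),\qquad \sum_q\delta_q^2=O(1).$$

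*Step 2: the limit $D\to\infty$.* Replacing $\varphi$ by a point mass in the integral defining $\ell_{t-i,n}(\theta_i)$ changes it by at most $(|\theta_i|+O(1))/D$. This tends to zero in probability. The $\delta_q$ are deterministic and $z_i\sim\mathcal N(0,C_{ii}I_D)$, so
$$\frac1D\sum_q(1+\delta_q)\,e^{\lambda\rho_a\langle z_i,\mathbf e_q\rangle}\longrightarrow e^{\lambda^2\rho_a^2C_{ii}/2}\quad\text{in }L^1.$$
Hence $\Phi-\Phi'\to0$ in probability, with the required uniformity, where
$$\Phi'=\gamma\sum_{i,n}\log\sum_ae^{\lambda\langle c_a,x_i\rangle+\lambda^2H_a(i,n)}+g_{t-L,1}(\theta_L).$$
Both $\Phi$ and $\Phi'$ are $O(1)$-Lipschitz functions of $(Z_0,\dots,Z_L)$. By concentration, $e^{\Phi-\Phi'}\to1$ in $L^2$, and $e^{\Phi'}/\mathbb Ee^{\Phi'}$ is bounded in $L^2$. The Cauchy-Schwarz inequality gives $\mathcal Z(c)-\log\mathbb Ee^{\Phi'}\to0$.

*Step 3: from sums to maxima.* Let $\Phi_{\mathbf a}$ be obtained from $\Phi'$ by keeping only the label $a_{i,n}$ in each inner sum. Then
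$$\max_{\mathbf a}e^{\Phi_{\mathbf a}}\le e^{\Phi'}\le|\mathsf A|^{\gamma NL}\sum_{\mathbf a}e^{\Phi_{\mathbf a}}.$$
By the shift formula, $\log\mathbb Ee^{\Phi_{\mathbf a}}=\lambda^2\mathcal V_t(\mathbf a,c)$ with
$$\phi_t(x)=\lambda^{-2}\log\mathbb Ee^{g_{t-L,1}((\lambda x,0)+\xi_L)}.$$
This function is $(\bar c/v)$-Lipschitz by Lemma 5. There are $|\mathsf A|^{NL}$ configurations, so (9) follows. If $\mu_1=\mu_\circ$ and $t\le L$, stop the iteration at $g_{1,1}=0$. ∎

### C.2 A circuit computing $F$

For an integer $K$ and a finite grid $\mathsf G\subset[0,2]^m$, set
$$\mathrm d(\sigma,x)=K\sum_{l=1}^m\big[\eta^2(\sigma_l-x_l)_++\eta^3(x_l-\sigma_l)_+\big],$$
$$\tilde F_l(x)=1-\max_{\sigma\in\mathsf G}\big(1-F_l(\sigma)-\eta\,\mathrm d(\sigma,x)\big)_+.$$
The map $\tilde F$ is Lipschitz, with values in $[0,1]^m$.

By uniform continuity, we can choose $K$ so that $|F_l(\sigma)-F_l(x)|\le\varepsilon/2+\eta\,\mathrm d(\sigma,x)$ on $[0,2]^m$. This gives $\tilde F_l\ge F_l-\varepsilon/2$ there. For a fine enough grid, the nearest grid point gives $\tilde F_l\le F_l+\varepsilon/2$. Thus
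$$\|\tilde F-F\|_\infty\le3\varepsilon/4\quad\text{on a neighbourhood of }[0,2]^m.\tag{10}$$

Let $\iota\mapsto l(\iota)$ map $\{1,\dots,Km\}$ onto $\{1,\dots,m\}$, taking each value $K$ times. The *nodes* of the circuit are the symbols $\mathsf x_l$, $\mathsf a_\iota$, $\mathsf b_\iota$, $\mathsf d_\sigma$ and a reference node $0$.

Let $i_0\ge Km$ be a large integer, and put $\tau=3i_0$ and $\Delta=5\tau$. For each lag $i$, define a nonnegative matrix $B^{(i)}$, indexed by the nodes, through the table below. All other entries are zero, including row and column $0$.

| row $j$ | column $j'$ | lag $i$ | $B^{(i)}_{jj'}$ |
|---|---|---|---|
| $\mathsf a_\iota$ | $\mathsf x_{l(\iota)}$ | $2\tau-\iota$ | $2$ |
| $\mathsf b_\iota$ | $\mathsf a_\iota$ | $\tau$ | $2\eta$ |
| $\mathsf d_\sigma$ | $\mathsf a_\iota$ | $2\tau+\iota$ | $\eta\,\sigma_{l(\iota)}$ |
| $\mathsf d_\sigma$ | $\mathsf b_\iota$ | $\tau+\iota$ | $\eta^2(2-\sigma_{l(\iota)})$ |
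| $\mathsf x_l$ | $\mathsf d_\sigma$ | $\tau$ | $(1-F_l(\sigma))/\eta$ |

We have $B^{(i)}=0$ unless $\tau\le i\le3\tau$. The sum $\Sigma$ of all entries of all these matrices does not depend on $i_0$.

We also introduce *inputs* $\zeta_j(t)\in[0,2]$, which vanish unless $j$ is one of the $\mathsf x_l$. The target of Theorem 3 corresponds to the constant inputs $\zeta_{\mathsf x_l}=1$. Other values serve only to construct $\mu^x$.

### C.3 Choice of the target

The remaining constants are chosen in the order $\Lambda,i_0,L,P,\lambda,D$. First fix $\Lambda$ such that
$$\gamma^2\Lambda^2\,r\min(u_1,u_\infty)>\Sigma+4.\tag{11}$$
We write $x\simeq y$ when $|x-y|$ is at most $r^{i_0}$ times a polynomial in $i_0$. The polynomial may depend only on $(\alpha,\eta,N,s,F,K,\mathsf G,\Lambda)$. Such errors vanish as $i_0\to\infty$.

**Active slots.** Call the slots $(i,1)$ with $i_0\le i\le\Delta$ *active*. The sequence $i\mapsto U_{i,1}$ is strictly monotone, with limit $u_\infty-\kappa_1$. For $n\ge2$, the sequence $i\mapsto U_{i,n}$ has a different limit, so it avoids a punctured neighbourhood of $u_\infty-\kappa_1$. Hence, for large $i_0$ and whatever $L$, no active slot shares its level with another slot.

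**Labels and positions.** For each node $j$ and each $i_0\le i\le\Delta$, create a label $(j,i)$ with level $U_{i,1}$. Take orthonormal vectors $e_j$ and $f_{j,i}$ spanning $\mathbb R^{d_0}$, and set
$$c_{j,i_0}=\Lambda e_j+\sum_{i>i_0}f_{j,i},\qquad c_{j,i}=\Lambda e_j+\frac1{\gamma C_{0i_0}}\sum_{j'}B^{(i)}_{jj'}f_{j',i}\quad(i>i_0).$$
This fixes $\bar c$. Choose $L\ge\Delta$ so large that
$$\frac{\bar c^2}v\Big(C_{0L}+\gamma\sum_{i\le\Delta}C_{iL}\Big)\le r^{i_0}.\tag{12}$$
For each value taken by the level of an inactive slot, create one *neutral* label with that level and with position $0$.

**Radii and weights.** Let $U_a$ be the level of the label $a$, and fix $U_-<\min_aU_a$. Set
$$\rho_a^2=4P(U_a-U_-),\qquad \omega_a(t)=\omega'_a(t)-PU_a^2,$$
where $\omega'_a=0$ for neutral labels and
$$\omega'_{j,i}(t)=\tfrac12(\kappa_1-\gamma C_{ii})|c_{j,i}|^2-\gamma^{-1}\mathbf 1_{i=\Delta}\,\zeta_j(t).$$
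For every $U$ we then have
$$\omega_a+\tfrac12\rho_a^2U=\omega'_a-P(U_a-U)^2+P(U^2-2U_-U).$$
The last term does not depend on $a$. Apart from the penalties $-P(U_a-U)^2$, the variation of $\mathcal V_t$ over configurations is bounded independently of $P$, $\lambda$, $D$, $t$, $\mu_1$ and the inputs. Here we use $|\mathsf R_a|\le\bar c^2$ and the Lipschitz bound on $\phi_t$.

We can therefore choose $P$ so that **every maximiser in (9) gives each slot a label of the same level**. Finally, take $\lambda$ and then $D$ so large that the right-hand side of (9) is at most $r^{i_0}$.

### C.4 Proof of Theorem 3

**Step 1: reduction to paths.** Let $t>L$. A configuration that respects the levels is determined by a *path* of nodes $\mathbf j=(j_i)_{i_0\le i\le\Delta}$. The inactive slots contribute a quantity independent of $\mathbf j$ and $c$. By (12), the term in $\phi_t$ is $\simeq\phi_t(0)$. The definition of $\omega'$ cancels all the terms in $|c_{j,i}|^2$, including the diagonal of the quadratic form.

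For $i\ne i'$ both larger than $i_0$, we have
$$\langle c_{j,i},c_{j',i'}\rangle=\Lambda^2\mathbf 1_{j=j'},\qquad \langle c_{j,i},c_{j',i_0}\rangle=\Lambda^2\mathbf 1_{j=j'}+\frac{B^{(i)}_{jj'}}{\gamma C_{0i_0}}.$$
Inner products at a common lag $i$ are $O(r^{-2i_0})$ if $i\ge\tau$, and $O(i_0)$ otherwise. Moreover $C_{0i}=u_1r^i$. For $i\ge\tau=3i_0$, both $C_{i_0i}/C_{0i_0}$ and $C_{0i}r^{-2i_0}$ are $O(r^{i_0})$. Consequently,
$$\sum_{i<i'}C_{ii'}\langle\mathbf h_i,\mathbf h_{i'}\rangle\simeq\gamma^2\Lambda^2\sum_{i<i'}C_{ii'}\mathbf 1_{j_i=j_{i'}},\qquad \sum_{i'}C_{0i'}\langle c_{j,i},\mathbf h_{i'}\rangle\simeq B^{(i)}_{j,j_{i_0}}.$$
Lemma 7 becomes
$$\mathsf R_{j,i}(t)\simeq\max_{\mathbf j}\big[W_t(\mathbf j)+B^{(i)}_{j,j_{i_0}}\big]-\max_{\mathbf j}W_t(\mathbf j),\tag{13}$$
where
$$W_t(\mathbf j)=\gamma^2\Lambda^2\sum_{i<i'}C_{ii'}\mathbf 1_{j_i=j_{i'}}-\Big[\eta\sum_i\mathsf R_{j_i,i}(t-i)+\zeta_{j_\Delta}(t-\Delta)\Big].$$
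In particular, up to an error $\simeq0$,
$$0\le\mathsf R_{j,i}(t)\le\max_{j'}B^{(i)}_{jj'}.\tag{14}$$

**Step 2: the optimal paths are constant.** Let $t>2L$. By (14), for large $i_0$ the bracket in $W_t$ lies in $[-1,\Sigma+3]$ for every path.

Replace a nonconstant path by the constant path with the same first node. The first term of $W_t$ increases by at least $\gamma^2\Lambda^2\min_iC_{i,i+1}$, which exceeds $\Sigma+4$ by (11). So both maxima in (13) are attained on constant paths. Put
$$Y_j(t)=\eta\sum_{i=i_0}^\Delta\mathsf R_{j,i}(t-i)+\zeta_j(t-\Delta).\tag{15}$$
Then
$$\mathsf R_{j,i}(t)\simeq\max_{j'}\big(B^{(i)}_{jj'}-Y_{j'}(t)\big)-\max_{j'}\big(-Y_{j'}(t)\big).$$
By (14), $Y_0(t)\simeq0$, and every $Y_j(t)$ is nonnegative up to an error $\simeq0$. Hence
$$\mathsf R_{j,i}(t)\simeq\max_{j'}\big(B^{(i)}_{jj'}-Y_{j'}(t)\big)_+,\tag{16}$$
and zero entries of $B^{(i)}$ contribute $\simeq0$ to this maximum.

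**Step 3: running the circuit.** For each $l$, pick $\iota$ with $l(\iota)=l$ and let $y_l=(\lambda c_{\mathsf a_\iota,2\tau-\iota},0)$. By (2), $X_l(\mu_t)=\mathsf R_{\mathsf a_\iota,2\tau-\iota}(t)$. By (14) and (16), all choices of $\iota$ give the same value up to $\simeq$, and this value lies in $[0,2]$ up to $\simeq$.

Fix $t>2L$ and write $X=X(\mu_t)$. Equations (14), (15) and (16) give successively
$$
\begin{aligned}
Y_{\mathsf a_\iota}(t+2\tau-\iota)&\simeq\eta X_{l(\iota)},\\
Y_{\mathsf b_\iota}(t+3\tau-\iota)&\simeq\eta^2(2-X_{l(\iota)}),\\
Y_{\mathsf d_\sigma}(t+4\tau)&\simeq\mathrm d(\sigma,X),\\
Y_{\mathsf x_l}(t+5\tau)&\simeq1-\tilde F_l(X)+\zeta_{\mathsf x_l}(t).
\end{aligned}
$$
In the third line the lags $\tau+\iota$ and $2\tau+\iota$ are all distinct, so the contributions add. In the fourth line all columns share one lag, so (16) takes their maximum. One more use of (16) gives
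$$X_l(\mu_{t+\Delta})\simeq\big(\tilde F_l(X(\mu_t))+1-\zeta_{\mathsf x_l}(t)\big)_+.\tag{17}$$
With constant inputs equal to one and $i_0$ large, (10) yields (1). This proves (i) with $t_\star=2L$.

**Step 4: the initial conditions.** Let $\mu_1=\mu_\circ$, so that Lemma 7 applies at all times. For $t\le i_0$ there is no active slot, and all readings are $\simeq0$. For $t>i_0$, Steps 1 and 2 hold with the paths and the sum (15) truncated at lag $t-1$, the input being omitted when $t\le\Delta$.

Step 3 at time $t$ needs the readings that define $X_l(\mu_t)$ to agree and to lie in $[0,2]$, up to $\simeq$. This now holds for every $t\ge1$. Otherwise Step 3 uses (15) and (16) only at times at least $t+\tau$, and the terms it retains have time argument at least $t$. So (17) holds for every $t\ge1$, which proves (ii).

For (iii), start from $\mu_\circ$, for which $X(\mu_\circ)=0$. Use the inputs $\zeta_{\mathsf x_l}(1)=1+\tilde F_l(0)-x_l\in[0,2]$ in the first round, and inputs equal to one afterwards. Let $\mu^x=\mu_{1+\Delta}$. It belongs to $\mathsf M_p$ and depends continuously on $x$. By (17) at $t=1$, we have $X(\mu^x)\simeq x$. By (17) at later times, its orbit under $\mathcal E$ satisfies (1). ∎

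### C.5 Proof of Corollary 4

Let $m=1$, $\varepsilon=0.05$, $I_0=[0.1,0.3]$ and $I_1=[0.7,0.9]$. Choose a continuous $F:\mathbb R\to[0,1]$ such that:

- $F$ equals $0$ at the left endpoints of $I_0$ and $I_1$, and $1$ at their right endpoints;
- $F$ equals $1$ on $[-0.05,0.05]$, and $0$ on $[0.95,1.05]$.

Apply Theorem 3.

(i) The functions $f_n(x)=X(\mathcal E^{n\Delta}\mu^x)$ are continuous, and $|f_{n+1}-F\circ f_n|\le\varepsilon$. Fix any binary sequence $(b_n)_{n\ge0}$ and put $K_0=[0,1]$. Then $f_0(K_0)\supset I_0\cup I_1$.

Suppose that a compact interval $K_n$ satisfies $f_n(K_n)\supset I_0\cup I_1$. It contains a compact interval $K_{n+1}$ with $f_n(K_{n+1})=I_{b_n}$. By the intermediate value theorem, $f_{n+1}(K_{n+1})\supset[\varepsilon,1-\varepsilon]\supset I_0\cup I_1$. Any point $x\in\bigcap_nK_n$ satisfies $f_n(x)\in I_{b_n}$ for all $n$.

Every binary itinerary is therefore realised. Since $X$ is uniformly continuous on $\mathsf M_p$, there are $2^n$ orbits that separate by a fixed distance within $n\Delta$ rounds. The topological entropy is thus at least $(\log2)/\Delta$.

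(ii) Starting from $\mu_\circ$, the values $X(\mu_{1+n\Delta})$ lie alternately in $[-0.05,0.05]$ and $[0.95,1.05]$. We may apply Theorem 3 with $\varepsilon/2$ in place of $\varepsilon$, so that they lie in the interiors of these intervals. By continuity, the same holds at some time $1+n\Delta>t_\star$ for all $\mu_1$ near $\mu_\circ$. By Theorem 3(i), the alternation then continues forever.

Since $\mu k(0)$ and $\mu k(y_1)$ are bounded above and away from zero on $\mathsf M_p$, the sequences $\mu_tk(0)$ and $\mu_tk(y_1)$ cannot both converge. ∎
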